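\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,microtype}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\I}{\mathbb I}
\newcommand{\X}{\mathcal X}
\newcommand{\F}{\mathcal F}
\newcommand{\CC}{\mathcal C}
\newcommand{\D}{\mathcal D}
\newcommand{\x}{\bm x}
\newcommand{\ba}{\bm a}
\newcommand{\bc}{\bm c}
\newcommand{\be}{\bm e}
\newcommand{\bu}{\bm u}
\newcommand{\bw}{\bm w}
\newcommand{\rxi}{\widehat{\bm\xi}}
\newcommand{\CVaR}{\mathrm{CVaR}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
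\allowdisplaybreaks

\title{Tight Iteration Bounds for Law-Invariant Sequential Convex Approximations of Gaussian Wasserstein Chance Constrained Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang, Jiang, and Shen recently proposed a sequential convex approximation algorithm for Wasserstein chance constrained programs, based on a difference of two CVaR terms. We ask how far its iteration count can be reduced by other convex inner approximations that are law invariant given the losses of past iterates. We consider one individual chance constraint with coefficient norms in $[1,2]$, a Euclidean Wasserstein ball of radius $\theta\downarrow0$ around the standard Gaussian, and a starting point of maximum, positive slack. For a fixed risk level below $1/2$ and a fixed small relative accuracy, their algorithm takes $\Theta(\theta^{-1/2})$ iterations in the worst case. The best scheme that conditions on the current loss takes $\Theta(\theta^{-1/4})$. The best scheme that conditions on all past losses, and sees the deterministic constraints only through its subproblems, takes $\Theta(\theta^{-1/6})$ when the dimension is unrestricted. At risk level $1/2$, all three exponents double. The last two lower bounds also hold, with no invariance assumption, for finite-precision schemes on large Gaussian samples.
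\par\medskip
\noindent\textbf{Keywords:} Chance Constraints, Wasserstein, Sequential Convex Approximation, Lower Bounds, Law Invariance
\end{abstract}

\section{Introduction}

A distributionally robust chance constrained program (DRCCP) asks for the cheapest decision that is safe with high probability under every plausible distribution. We study the individual chance constraint
\begin{equation}\label{eq:drccp}
v^*=\min_{\x\in\X}\Big\{\bc^\top\x\colon \inf_{\PP\in\mathcal P}\PP\big\{\ba(\x)^\top\tilde{\bm\xi}\le b(\x)\big\}\ge1-\varepsilon\Big\}.
\end{equation}
Here $\X\subseteq\R^n$ is compact and convex, and $\ba\colon\R^n\to\R^m$ and $b\colon\R^n\to\R$ are affine. The set $\mathcal P$ is the type-1 Wasserstein ball of radius $\theta>0$, with Euclidean cost on $\R^m$, around a reference distribution $\widehat\PP$.

For $\rxi\sim\widehat\PP$, call $Y(\x):=\ba(\x)^\top\rxi-b(\x)$ the \emph{loss} of $\x$. For an integrable random variable $Y$, write $Y_+=\max\{Y,0\}$, $Y_-=\min\{Y,0\}$, and
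\begin{equation}\label{eq:gamma}
\Gamma(Y):=\varepsilon\,\CVaR_{1-\varepsilon}(Y)=\min_{t\in\R}\{\varepsilon t+\E(Y-t)_+\},\qquad
\Psi(Y):=\Gamma(Y_-)=\Gamma(Y)-\Gamma(Y_+).
\end{equation}
When $\ba(\x)\ne\bm0$, the constraint in \eqref{eq:drccp} is equivalent to $\theta\|\ba(\x)\|+\Psi(Y(\x))\le0$ \citep{xie2021,chen2024}. \citet{wjs} use the last identity in \eqref{eq:gamma} to write it as the difference-of-convex (DC) constraint
\begin{equation}\label{eq:dc}
\theta\|\ba(\x)\|+\Gamma(Y(\x))\le\Gamma(Y(\x)_+).
\end{equation}
Their sequential convex approximation (SCA) algorithm, which we call the \emph{WJS algorithm}, linearizes the right-hand side at the current iterate and minimizes $\bc^\top\x$ over the resulting convex inner approximation. We ask how many iterations could be saved by any other choice of inner approximations.

Except in Section~\ref{sec:sample}, we work with \emph{Gaussian instances}. In these, $\widehat\PP$ is standard Gaussian, $\varepsilon\in(0,1/2]$, $1\le\|\ba(\x)\|\le2$ on $\X$, and a strictly feasible starting point $\x^{(0)}$ is given. As is known \citep[see][]{chenxie2021,shen2025}, DRCCP~\eqref{eq:drccp} is then convex:
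\begin{equation}\label{eq:soc}
v^*=\min_{\x\in\X}\{\bc^\top\x\colon s(\x)\ge0\},\qquad s(\x):=b(\x)-\kappa\|\ba(\x)\|,
\end{equation}
where $\kappa>0$ depends only on $(\varepsilon,\theta)$. We call $s(\x)$ the \emph{slack} of $\x$. Since these instances have no spurious local optima, lower bounds on them measure the cost of the approximation method itself.

\subsection{Literature Review}

The limits of a \emph{single} convex approximation are well understood. CVaR is the smallest law-invariant convex risk measure that dominates value-at-risk \citep[Section~4.5]{follmer2011}, and it gives the tightest bound based on a convex majorant of the indicator function \citep{nemirovski2007}. \citet{chen2023} prove a corresponding optimality property for Wasserstein DRCCPs.

Sequential methods avoid these limits by adapting the approximation to the iterates. They include the DC methods of \citet{hong2011}, \citet{hong2014}, and \citet{pwang2026}, and the scenario-wise scaling of \citet{jiangchen2026}. \citet{wjs} bound the criticality gap of their algorithm by $O(1/k)$, uniformly in $\theta$; \citet{yurtsever2022} give a bound of the same kind for general DC constraints. Worst-case examples for the unconstrained DC algorithm appear in \citet{abbas2024} and \citet{gratton2026}. Each such example fixes one decomposition and one update rule, and so leaves open whether a different reformulation would be fast. We know of no earlier iteration lower bound for chance constraints that covers all law-invariant reformulations.

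We borrow several ideas. Lemma~\ref{lem:mask} is a conditional version of the averaging argument behind the minimality of CVaR. Theorem~\ref{thm:multi} uses the hard function of \citet{nemirovski1983}. \citet{carmon2020} use that function to show that minimizing over a ball of radius $R$, with an oracle for balls of radius $r$, takes $(R/r)^{2/3}$ calls up to logarithmic factors. Their exponent $2/3$ is the ratio of our last two exponents. Algorithm~\ref{alg:center} follows the method of centers \citep{huard1967}. What is new here is that convexity and law invariance alone force a trust region on every SCA scheme, together with the exponents that result.

\subsection{Motivation}

An iteration bound that is uniform in $\theta$ may suggest that the radius has little effect on the WJS algorithm. The following example shows otherwise.

\begin{example}\label{ex:two}
Let $\X=[0,1]\times[0,2]$, $\ba(\x)=(1,x_1)$, $b(\x)=\kappa x_2$, and $\x^{(0)}=(0,2)$. Let $\bc=(-\omega,1)$ with $\omega=1/(3q+3)$, where $q$ is the standard normal $(1-\varepsilon)$-quantile. For every radius, \eqref{eq:soc} is the same problem:
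\[
\min_{\x\in\X}\Big\{x_2-\omega x_1\colon x_2\ge\sqrt{1+x_1^2}\Big\}=\sqrt{1-\omega^2}.
\]
Yet the WJS algorithm needs $\Omega(\theta^{-1/2})$ iterations to reach a fixed small accuracy (Theorem~\ref{thm:wjs}).\hfill$\diamond$
\end{example}

Near the boundary of the feasible region, the two sides of \eqref{eq:dc} have almost the same curvature, and linearizing one side destroys the cancellation. One might hope that a better decomposition removes this effect. However, a scenario that is unsafe now may become safer or less safe after a step, and a law-invariant approximation cannot tell which. If the approximation is convex, it must also admit the average outcome, in which the scenario stays unsafe. It therefore counts the violations that a step creates without crediting those that the step repairs, and steps near the boundary must be short.

\subsection{Summary of Contributions}

Table~\ref{tab:main} summarizes our results for Gaussian instances.
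\begin{itemize}
\item[(i)] We prove lower bounds for all \emph{one-point} schemes, whose inner approximations are law invariant given the current loss, and for all \emph{multipoint} schemes, which may condition on all past losses. The first bound holds with one decision variable, even if the optimum is known. The second holds in high dimension, when $\X$ is accessed through the subproblems.
\item[(ii)] We extend both bounds to the empirical distribution of $N\ge100(B+1)/\theta^2$ Gaussian samples, for schemes whose iterates and approximation rules are described by $B$ bits. No invariance is assumed there.
\item[(iii)] We construct schemes that attain both bounds on Gaussian instances, and we find the exact order for the WJS algorithm. Its worst-case iteration count can be reduced to its square root by a one-point scheme and to its cube root by a multipoint scheme, and no further.
\end{itemize}

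\begin{table}[ht]
\centering
\caption{Worst-case iterations for a fixed small relative accuracy on Gaussian instances started at a point of maximum slack, as $\theta\downarrow0$ (Theorem~\ref{thm:main}).}
\label{tab:main}
\begin{tabular}{lccc}
\toprule
Risk level & WJS algorithm & Best one-point scheme & Best multipoint scheme\\
\midrule
$\varepsilon<1/2$ & $\Theta(\theta^{-1/2})$ & $\Theta(\theta^{-1/4})$ & $\Theta(\theta^{-1/6})$\\
$\varepsilon=1/2$ & $\Theta(\theta^{-1})$ & $\Theta(\theta^{-1/2})$ & $\Theta(\theta^{-1/3})$\\
\bottomrule
\end{tabular}
\end{table}

\noindent\textbf{Organization.} Section~\ref{sec:model} defines the schemes and states the main theorem. Sections~\ref{sec:lower} and~\ref{sec:upper} give the lower and upper bounds, and Section~\ref{sec:wjs} treats the WJS algorithm. Two computations are deferred to the appendices.

\medskip
\noindent\textbf{Notation.} Vectors are bold, $\|\cdot\|$ is the Euclidean norm, and $[T]=\{1,\dots,T\}$. The orthogonal projection onto a subspace $V$ is $\Pi_V$. We write $\zeta$ for a standard normal variable and $\phi$ for its density. The constants $C_0,C_1,\dots$, which we do not optimize, and those hidden in $O(\cdot)$ depend only on $\varepsilon$. A feasible point $\x$ is \emph{$\delta$-accurate} if $\bc^\top\x-v^*\le\delta(\bc^\top\x^{(0)}-v^*)$.

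\section{Law-Invariant SCA Schemes and Their Iteration Complexity}\label{sec:model}

\subsection{The Condition Number of a Gaussian Instance}

Recall that $q\ge0$ satisfies $\PP\{\zeta>q\}=\varepsilon$. For $z\ge q$, define
\[
\pi(z):=\int_q^z\phi(t)\,dt,\qquad H(z):=\int_q^z\pi(t)\,dt=z\pi(z)-\phi(q)+\phi(z),
\]
and let both functions vanish for $z<q$. Then $\pi$ is concave on $[q,\infty)$, and $H$ is convex with $H(0)=0$. Integrating over $\{\zeta>q\}$ gives, for $\nu>0$,
\begin{equation}\label{eq:gauss}
\Gamma(\nu\zeta-b)=\nu\phi(q)-\varepsilon b,\qquad \Psi(\nu\zeta-b)=-\nu H(b/\nu).
\end{equation}
Hence \eqref{eq:soc} holds with the unique $\kappa>q$ such that $H(\kappa)=\theta$. We set
\[
h:=\kappa-q,\qquad K:=\frac1{\kappa h},\qquad C_0:=H(q+1)\le\pi(q+1)<\tfrac12 .
\]
\emph{Throughout, $\theta$ is small enough that $h\le C_0$.} Then
\begin{equation}\label{eq:h}
\phi(q+1)h^2/2\le\theta\le\phi(q)h^2/2 .
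\end{equation}
Thus $K=\Theta(\theta^{-1/2})$ if $\varepsilon<1/2$. If $\varepsilon=1/2$, then $\kappa=h$ and $K=\Theta(\theta^{-1})$.

Gaussian instances satisfy the constraint qualification of \citet[Assumption~1]{wjs}. Indeed, where $s(\x)=0$, the difference of the two sides of \eqref{eq:dc} has gradient $-\pi(\kappa)\nabla s(\x)$, and concavity gives $\nabla s(\x)^\top(\x^{(0)}-\x)\ge s(\x^{(0)})>0$.

\subsection{One-Point and Multipoint Schemes}

A point $\x\in\X$ is feasible exactly when $(Y(\x),\|\ba(\x)\|)$ lies in the nonconvex set
\[
\F:=\{(Y,\sigma)\in L^1(\widehat\PP)\times\R_+\colon\theta\sigma+\Psi(Y)\le0\}.
\]
A reformulation such as \eqref{eq:dc} works for all $\ba$ and $b$ because it supplies convex subsets of $\F$. For a subspace $V\subseteq\R^m$, we call $\CC\subseteq\F$ \emph{$V$-invariant} if membership of $(Y,\sigma)$ in $\CC$ depends only on $\sigma$ and on the joint law of $(Y,\Pi_V\rxi)$. If $V$ is spanned by some of the vectors $\ba(\x^{(j)})$, then $\Pi_V\rxi$ carries the same information as the corresponding losses $Y(\x^{(j)})$.

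\begin{definition}\label{def:scheme}
A \emph{scheme} is given $(\varepsilon,\theta,\ba,b,\bc,\x^{(0)})$. In iteration $k=0,1,\dots$, it chooses a convex $V_k$-invariant set $\CC_k\subseteq\F$, observes the entire set
\[
\Omega_k:=\{\x\in\X\colon(Y(\x),\|\ba(\x)\|)\in\CC_k\},
\]
and chooses $\x^{(k+1)}\in\Omega_k\cup\{\x^{(k)}\}$. Both choices may depend on all earlier observations and on random bits. A \emph{one-point} scheme has $V_k=\spn\{\ba(\x^{(k)})\}$. A \emph{multipoint} scheme has $V_k=\spn\{\ba(\x^{(0)}),\dots,\ba(\x^{(k)})\}$.
\end{definition}

The following remarks describe the scope of Definition~\ref{def:scheme}.
\begin{itemize}
\item[(i)] The WJS algorithm is a one-point scheme, with
\begin{equation}\label{eq:wjsset}
\CC_k=\big\{(Y,\sigma)\colon\theta\sigma+\Gamma(Y)\le\E\big[Y\,\I(Y(\x^{(k)})>0)\big]\big\}.
\end{equation}
So is SCA for any exact or conservative reformulation $\rho_1(Y,\sigma)\le\rho_2(Y,\sigma)$ of $\F$ by convex law-invariant functionals, provided the subgradient used is a function of the current loss. The functionals may change between iterations.
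\item[(ii)] The scaled constraints $\theta\sigma+\Gamma(\lambda Y)\le0$ of \citet{chen2023} give one-point schemes if the weight $\lambda\in[0,1]$ is a function of the current loss, and multipoint schemes if it depends on past losses. Linearizing at an extrapolation of past iterates also gives a multipoint scheme. Proximal terms, inexact solves, and nonmonotone steps are all allowed.
\item[(iii)] Methods that search outside the feasible region are not covered. These include ALSO-X\# \citep{jiangxie2025} and penalty methods \citep{li2026}.
\end{itemize}

\begin{theorem}\label{thm:main}
Fix $\varepsilon\in(0,1/2]$. There is $\delta_0>0$ such that the following holds for each fixed $\delta\in(0,\delta_0]$. Consider the Gaussian instances, of all dimensions, in which $\x^{(0)}$ maximizes $s$ over $\X$. As $\theta\downarrow0$, the worst-case number of iterations needed to reach a $\delta$-accurate point is $\Theta(K)$ for the WJS algorithm, $\Theta(K^{1/2})$ for the best one-point scheme, and $\Theta(K^{1/3})$ for the best multipoint scheme. The implied constants depend only on $\varepsilon$ and $\delta$.
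\end{theorem}

The proof is completed in Section~\ref{sec:wjs}. In every hard instance below, $\x^{(0)}$ minimizes $\|\ba(\x)\|$ and maximizes $b(\x)$ over $\X$. It therefore maximizes $s$. It also minimizes the right-hand side of \eqref{eq:dc}, which is the initialization of \citet[Proposition~2]{wjs}.

\section{Lower Bounds for All Law-Invariant Schemes}\label{sec:lower}

\subsection{Convexity and Invariance Force Short Steps}

Fix a subspace $V$, a vector $\ba$ with $1\le\|\ba\|\le2$, and a scalar $b$. Put $\nu=\|\Pi_V\ba\|$ and $\rho=\dist(\ba,V)$, and write
\begin{equation}\label{eq:split}
Y:=\ba^\top\rxi-b=U+\rho\zeta,\qquad U:=(\Pi_V\ba)^\top\rxi-b,
\end{equation}
where $\zeta$ is independent of $\Pi_V\rxi$. The first lemma shows that an invariant convex approximation of the individual chance constraint always enforces a joint one.

\begin{lemma}\label{lem:mask}
If $\CC\subseteq\F$ is convex and $V$-invariant and $(Y,\|\ba\|)\in\CC$, then $\PP\{Y>0\text{ or }U>0\}\le\varepsilon$.
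\end{lemma}
\begin{proof}
Let $Y'$ equal $U+\rho\zeta$ on $\{U\le0\}$ and $U-\rho\zeta$ on $\{U>0\}$. Given $\Pi_V\rxi$, the variables $Y$ and $Y'$ have the same law, so $(Y',\|\ba\|)\in\CC$. By convexity, $(Y^0,\|\ba\|)\in\F$ for $Y^0:=(Y+Y')/2$. This variable equals $Y$ on $\{U\le0\}$ and $U$ on $\{U>0\}$, so $\{Y^0>0\}=\{Y>0\}\cup\{U>0\}$. If this event had probability above $\varepsilon$, then $\Psi(Y^0)=0$, contradicting $\theta\|\ba\|+\Psi(Y^0)\le0$.
\end{proof}

The next lemma allows an extra $h$ in the probability, which we use in Section~\ref{sec:sample}.

\begin{lemma}\label{lem:step}
There is a constant $C_1$ such that, if $0\le b\le q+3h$, $\rho\le\nu$, and
\begin{equation}\label{eq:joint}
\PP\{Y>0\text{ or }U>0\}\le\varepsilon+h,
\end{equation}
then $\rho\le C_1h$.
\end{lemma}
\begin{proof}
We have $\PP\{Y>0\}\ge\PP\{\zeta>q+3h\}\ge\varepsilon-2h$, so \eqref{eq:joint} gives $\PP\{U>0\ge Y\}\le3h$. Since $\rho\le\nu$, we have $1/\sqrt2\le\nu\le2$, and $0\le(t+b)/\nu\le2q+4$ for $t\in[0,\rho]$. The density of $U$ on $[0,\rho]$ is therefore at least $\phi(2q+4)/2$. By independence,
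\[
3h\ge\PP\{0<U\le\rho\}\,\PP\{\zeta\le-1\}\ge\tfrac12\,\rho\,\phi(2q+4)\,\PP\{\zeta\le-1\}.\qedhere
\]
\end{proof}

\subsection{Two Hard Instances}

We now make the feasible region much longer than $h$ while keeping the slack below $h$. Set
\[
R:=\sqrt{h/\kappa}=h\sqrt K\le1,\qquad b_0:=\kappa\sqrt{1+R^2}\le q+\tfrac32h .
\]
If $\ba=(1,\bw)$ and $b=b_0$, the chance constraint reads $\|\bw\|\le R$.

\begin{theorem}\label{thm:one}
Let $\X=[0,1]$, $\ba(x)=(1,x)$, $b(x)=b_0$, and $x^{(0)}=0$, with objective $-x$. For every one-point scheme, no iterate $x^{(k)}$ with $k\le\sqrt K/(6C_1)$ is $\frac12$-accurate.
\end{theorem}
\begin{proof}
The optimal solution is $R$. For $x\in\Omega_k$, the angle between $\ba(x)$ and $\ba(x^{(k)})$ is at most $45^\circ$, so $\rho\le\nu$. Lemmas~\ref{lem:mask} and~\ref{lem:step} give
\[
|x-x^{(k)}|=\|\ba(x^{(k)})\|\,\dist(\ba(x),V_k)\le\sqrt2\,C_1h .
\]
Hence $x^{(k)}\le\sqrt2\,C_1hk\le R/4$ for the stated $k$.
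\end{proof}

A multipoint scheme can move freely along directions that it has already used. We therefore make it discover many directions, one at a time.

\begin{theorem}\label{thm:multi}
Let $T:=\lfloor K^{1/3}/(8C_1+16)^{2/3}\rfloor\ge1$. There is a distribution over Gaussian instances, which differ only in $\X$ and have dimension polynomial in $1/\theta$, with the following property. For every multipoint scheme, with probability at least $3/4$, none of $\x^{(0)},\dots,\x^{(T)}$ is $\frac12$-accurate.
\end{theorem}
\begin{proof}
The proof has three parts.

\smallskip\noindent\textbf{Part 1: the instance.}
Let $\mu:=2(C_1+2)h$, so that $T\mu\le R/(4\sqrt T)$. Let $d:=T+\lceil4T^3/h^2\rceil$, and draw uniformly random orthonormal vectors $\be_1,\dots,\be_T\in\R^d$. For $\x=(\bw,t)\in\R^d\times\R$, take $\ba(\x)=(1,\bw)$, $b(\x)=b_0$, $\x^{(0)}=\bm0$, the objective $-t$, and
\[
\X:=\big\{(\bw,t)\colon\|\bw\|\le1,\ t\ge0,\ \ t\le\be_i^\top\bw+(i-1)\mu\ \ \forall i\in[T]\big\}.
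\]
Call the last $T$ inequalities the \emph{chain constraints}. The point
\begin{equation}\label{eq:witness}
\bar\x:=\frac R{\sqrt T}\Big(\sum_{i\in[T]}\be_i,\ 1\Big)
\end{equation}
is feasible. It thus suffices to show that $\x^{(1)},\dots,\x^{(T)}$ have $t\le T\mu$.

\smallskip\noindent\textbf{Part 2: each iteration reveals one constraint.}
Fix the random bits of the scheme. For $0\le j<T$, let $E_j$ be the event that
\[
\|\Pi_{V_l}(0,\be_i)\|\le h\qquad\text{whenever }0\le l\le j\text{ and }l<i\le T .
\]
The event $E_0$ always holds. Suppose that $E_j$ holds and $l\le j$. Let $\x$ satisfy $\|\bw\|\le1$ and $(Y(\x),\|\ba(\x)\|)\in\CC_l$. Since $(1,\bm0)\in V_l$, we have $\rho\le1\le\nu$. Lemmas~\ref{lem:mask} and~\ref{lem:step} then give, for $i>l$,
\[
|\be_i^\top\bw|\le\|\Pi_{V_l}(0,\be_i)\|\,\|\ba(\x)\|+\dist(\ba(\x),V_l)\le(2+C_1)h=\mu/2 .
\]
For such $\x$, chain constraint $l+1$ implies $t\le(l+\frac12)\mu$, which implies all later chain constraints. Hence $\Omega_l$ is determined by $\CC_l$ and $\be_1,\dots,\be_{l+1}$, and $t\le T\mu$ on $\Omega_l$.

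\smallskip\noindent\textbf{Part 3: the probability of $E_{T-1}$.}
Let $1\le j<T$. By Part~2 and induction on $l$, two outcomes in $E_{j-1}$ with the same $\be_1,\dots,\be_j$ produce the same $\x^{(1)},\dots,\x^{(j)}$. So on $E_{j-1}$, the space $V_j$ equals a subspace $\bar V$ of dimension at most $T$ that depends only on $\be_1,\dots,\be_j$. Given these vectors, each $\be_i$ with $i>j$ is uniform on the unit sphere of a $(d-j)$-dimensional space. Thus $\E\|\Pi_{\bar V}(0,\be_i)\|^2\le T/(d-T)$. Markov's inequality and a union bound over $i$ give
\[
\PP(E_{j-1}\setminus E_j)\le\frac{T^2}{(d-T)h^2}\le\frac1{4T}.
\]
Therefore $\PP(E_{T-1})\ge3/4$, and Part~2 finishes the proof.
\end{proof}

The slack in both instances is at most $h/2$. At higher accuracy, the multipoint bound does not need this feature.

\begin{corollary}\label{cor:slack}
Theorem~\ref{thm:multi} holds with accuracy $\varepsilon\theta$ in place of $\frac12$ for instances in which $s(\x^{(0)})\ge1/\varepsilon$ and $\x^{(0)}$ satisfies the CVaR approximation $\theta\|\ba(\x)\|+\Gamma(Y(\x))\le0$.
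\end{corollary}
\begin{proof}
Add a variable $\beta\in[0,1/\varepsilon]$ and let $b(\x)=b_0+\beta$. Replace $t\ge0$ by $1-2/(\varepsilon h)\le t\le1-2\beta/h$. Start at $\bw=\bm0$, $\beta=1/\varepsilon$, $t=1-2/(\varepsilon h)$. The CVaR constraint holds there by \eqref{eq:gauss}, as $\theta+\phi(q)\le1$. If $\beta\ge h$, then $t\le-1$ and all chain constraints are redundant. If $\beta<h$, then $b(\x)\le q+3h$ and Lemma~\ref{lem:step} applies. So Parts~2 and~3 remain valid. The initial gap is at most $2/(\varepsilon h)$, and on $E_{T-1}$ the gap stays at least $3T\mu\ge12h$. The ratio is at least $6\varepsilon h^2>\varepsilon\theta$.
\end{proof}

\subsection{Empirical Reference Distributions}\label{sec:sample}

Now let $\widehat\PP$ be the empirical distribution of independent standard Gaussian vectors $\rxi^1,\dots,\rxi^N$. Losses are vectors in $\R^N$, and we write $\Psi_N$ and $\F_N$ for the corresponding versions of $\Psi$ and $\F$. Invariance is no longer a restriction, because a single loss vector almost surely tells all scenarios apart. We show that concentration of measure takes its place.

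A \emph{rule} consists of a subspace $V$ and a map, with Borel graph, from the projected sample $(\Pi_V\rxi^j)_{j\in[N]}$ to a convex subset of $\F_N$. A \emph{$B$-bit scheme} has a set $\D\ni\x^{(0)}$ of at most $2^B$ admissible iterates and a list of at most $2^B$ rules, both independent of the sample and of $\X$. It runs as in Definition~\ref{def:scheme}, except that $\CC_k$ is the value of a listed rule with subspace $V_k$, and $\Omega_k$ is replaced by $\Omega_k\cap\D$. Its choices of rules and iterates may depend on the whole sample. For example, \eqref{eq:wjsset} needs one rule for each point of $\D$.

\begin{theorem}\label{thm:sample}
Let $N\ge100(B+1)/\theta^2$, and use the empirical reference distribution in the instances of Theorems~\ref{thm:one} and~\ref{thm:multi}. For every $B$-bit one-point (respectively, multipoint) scheme, with probability at least $1/2$, the point $\x^{(0)}$ is feasible and no iterate with $k\le\sqrt K/(6C_1)$ (respectively, $k\le T$) is $\frac12$-accurate for the empirical problem.
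\end{theorem}
\begin{proof}
\noindent\textbf{Part 1: a substitute for Lemma~\ref{lem:mask}.}
Fix a rule with subspace $V$ and value $\CC$. Fix $\x\in\D$ with $1\le\|\ba(\x)\|\le2$ for which the Gaussian inequality \eqref{eq:joint} fails. As in \eqref{eq:split}, the loss vector is $\bm Y=\bm U+\rho\bm Z$, where $\bm Z\in\R^N$ is standard Gaussian and independent of the projected sample. Let $S=\{j\colon U_j>0\}$, and obtain $\bm Y^0$ from $\bm Y$ by setting $\bm Z_S$ to zero. The entries of $\bm Y^0$ are independent, and each is positive with probability above $\varepsilon+h$. By Hoeffding's inequality, $\Psi_N(\bm Y^0)=0$ except with probability $e^{-2h^2N}\le e^{-\theta^2N/8}$.

Condition on the projected sample and on $(Z_j)_{j\notin S}$, and suppose that $\Psi_N(\bm Y^0)=0$. This fixes $\CC$ and $\bm Y^0$, while $\bm Z_S$ is still standard Gaussian. The values of $\bm Z_S$ with $(\bm Y,\|\ba(\x)\|)\in\CC$ form a convex set. Each of them satisfies
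\[
\theta\le\Psi_N(\bm Y^0)-\Psi_N(\bm Y)\le\|\bm Y-\bm Y^0\|_1/N\le2\|\bm Z_S\|/\sqrt N .
\]
The convex set thus misses the open ball of radius $\theta\sqrt N/2$ around the origin. By separation, its Gaussian measure is at most $e^{-\theta^2N/8}$.

Now take a union bound over rules and points. Except with probability $2^{2B+1}e^{-\theta^2N/8}$, every $\x\in\D$ with $1\le\|\ba(\x)\|\le2$ that a listed rule admits satisfies \eqref{eq:joint}. This is all that the proofs of Theorems~\ref{thm:one} and~\ref{thm:multi} need from Lemma~\ref{lem:mask}. For each such sample, the iterates therefore satisfy $x\le R/4$ in the first instance. In the second, they satisfy $t\le R/(4\sqrt T)$ with probability at least $3/4$ over $\X$.

\smallskip\noindent\textbf{Part 2: feasible points.}
Fix $\ba=(1,\bw)$ with $\|\bw\|\le3R/4$. Then $z:=b_0/\|\ba\|\ge\kappa(1+R^2/8)=q+9h/8$, so $H(z)\ge9\theta/8$ by convexity. Taking $t=q-z$ in \eqref{eq:gamma} gives
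\[
\frac{\Psi_N(\bm Y)}{\|\ba\|}\le-\varepsilon(z-q)+\frac1N\sum_{j\in[N]}\Big(\frac{(Y_j)_-}{\|\ba\|}+z-q\Big)_+ .
\]
The right-hand side has mean $-H(z)$, and its summands lie in $[0,1]$. By Hoeffding's inequality, the empirical chance constraint holds except with probability $e^{-\theta^2N/32}$. Apply this to $\x^{(0)}$, and to $3R/4$ or to $\frac34\bar\x$ from \eqref{eq:witness}. When both points are feasible, the iterates in Part~1 close at most one third of the initial gap. The total failure probability is at most $2^{2B+1}e^{-\theta^2N/8}+2e^{-\theta^2N/32}+1/4\le1/2$.
\end{proof}

\section{Schemes That Attain the Lower Bounds}\label{sec:upper}

We return to Gaussian instances. The schemes in this section use the Gaussian form of the reference distribution. Their purpose is to show that the exponents of Section~\ref{sec:lower} are exact; in practice one would solve \eqref{eq:soc} directly. The first lemma, proved in Appendix~\ref{app:tube}, shows that keeping slack $\gamma$ permits steps of order $\sqrt{h\gamma}$.

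\begin{lemma}\label{lem:tube}
For every subspace $V$ and every $\gamma>0$, there is a convex $V$-invariant set $\CC(V,\gamma)\subseteq\F$ such that, for $\x\in\X$,
\[
(Y(\x),\|\ba(\x)\|)\in\CC(V,\gamma)\iff s(\x)\ge\gamma\ \text{ and }\ \dist(\ba(\x),V)\le C_0\sqrt{h\gamma}.
\]
\end{lemma}

Algorithm~\ref{alg:center} alternates between building up slack and spending half of it. Each iteration is a convex program over $\Omega_k$. Set $\alpha=1$ for the one-point version and $\alpha=3/2$ for the multipoint version.

\begin{algorithm}[ht]
\caption{SCA with centering}\label{alg:center}
\begin{algorithmic}[1]
\State \textbf{Input:} $\x^{(0)}$ with $s(\x^{(0)})>0$. Let $J=\lceil(24\sqrt K/C_0)^{1/\alpha}\rceil$.
\State Let $\x$ be the current iterate and $\ell=\bc^\top\x$.
\State For $J$ iterations, use $\CC_k=\CC(V_k,s(\x))$ and maximize $s$ over the points of $\Omega_k$ with objective value at most $\ell$. Call the result $\x'$.
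\State For $J$ iterations, use $\CC_k=\CC(V_k,s(\x')/2)$ and minimize the objective over $\Omega_k$.
\State Begin a new round at Step 2.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:progress}
Let $Q$ be compact and convex, let $F\colon\R^n\to\R$ be convex, and let $r,\bar R>0$. Let $\x^{(0)},\bar\x\in Q$ satisfy $F(\bar\x)\le F(\x^{(0)})$, and suppose that $\dist(\ba(\bar\x),\spn\{\ba(\x)\})\le\bar R$ for all $\x\in Q$. Let $\x^{(j+1)}$ minimize $F$ over $\{\x\in Q\colon\dist(\ba(\x),V_j)\le r\}$, where $V_j$ is a subspace containing $\ba(\x^{(j)})$. Then
\[
F(\x^{(J)})-F(\bar\x)\le\exp(-J^\alpha r/\bar R)\,\big(F(\x^{(0)})-F(\bar\x)\big)
\]
holds with $\alpha=1$, and with $\alpha=3/2$ if $V_0\subseteq V_1\subseteq\cdots$.
\end{lemma}
\begin{proof}
The numbers $\Delta_j:=F(\x^{(j)})-F(\bar\x)$ are nonincreasing, so we may assume $\Delta_J>0$. The point $\x^{(j)}$ satisfies the distance constraint strictly. Hence there is a multiplier $\lambda\ge0$ with $F(\x)+\lambda(\dist(\ba(\x),V_j)-r)\ge F(\x^{(j+1)})$ on $Q$ \citep[Theorem~28.2]{rockafellar1970}. Since $\dist(\ba,V_j)=\max\{\be^\top\ba\colon\be\perp V_j,\ \|\be\|\le1\}$, the minimax theorem gives $\be_j\perp V_j$ with $\|\be_j\|\le1$ and
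\[
F(\x)+\lambda\big(\be_j^\top\ba(\x)-r\big)\ge F(\x^{(j+1)})\qquad\text{for all }\x\in Q .
\]
Put $p_j=\be_j^\top\ba(\bar\x)$. At $\x=\bar\x$, this inequality gives $\Delta_{j+1}\le\lambda(p_j-r)$, so $\lambda>0$ and $p_j>r$. At $\x=\x^{(j)}$, it gives $\lambda r\le\Delta_j-\Delta_{j+1}$. Eliminating $\lambda$ yields
\[
\Delta_{j+1}\le(1-r/p_j)\Delta_j\le e^{-r/p_j}\Delta_j .
\]
As $\be_j\perp\ba(\x^{(j)})$, we have $p_j\le\bar R$, which proves the case $\alpha=1$.

At $\x=\x^{(j+1)}$, the inequality gives $\be_j^\top\ba(\x^{(j+1)})\ge r$. This forces $\be_j$ to be the unit vector $\Pi_{V_j^\perp}\ba(\x^{(j+1)})/r$. If the subspaces are nested, then $\be_j\in V_{j+1}$, so the $\be_j$ are orthonormal and orthogonal to $\ba(\x^{(0)})$. Bessel's inequality gives $\sum_{j<J}p_j^2\le\bar R^2$, and H\"older's inequality then gives $\sum_{j<J}1/p_j\ge J^{3/2}/\bar R$.
\end{proof}

\begin{theorem}\label{thm:upper}
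Consider a Gaussian instance, and let $y_0=s(\x^{(0)})/\max_{\x\in\X}s(\x)$ and $\delta\in(0,1/2]$. Algorithm~\ref{alg:center} reaches a $\delta$-accurate point within $O(\log(1/\delta)+\log\log(4/y_0))$ rounds. A round has $O(K^{1/2})$ iterations in the one-point version and $O(K^{1/3})$ in the multipoint version.
\end{theorem}
\begin{proof}
Fix a round. Let $L$ be the set of feasible points with objective value at most $\ell$, and let $\bar s=\max_Ls$.

\smallskip\noindent\textbf{Part 1: the width of $L$.}
Take two points of $L$, with coefficient vectors $\ba$ and $\ba'$, and let $1-D$ be the cosine of the angle between these vectors. Then
\[
\|\ba\|+\|\ba'\|-\|\ba+\ba'\|=\frac{2\|\ba\|\|\ba'\|D}{\|\ba\|+\|\ba'\|+\|\ba+\ba'\|}\ge\frac D2 .
\]
The midpoint of the two points therefore has slack at least $\kappa D/4$, so $D\le4\bar s/\kappa$. It follows that $\dist(\ba',\spn\{\ba\})\le\sqrt{8D}\le\bar R:=6\sqrt{\bar s/\kappa}$. Thus Lemma~\ref{lem:progress} applies to $Q=L\cap\{s\ge\gamma\}$ with $r=C_0\sqrt{h\gamma}$. By the choice of $J$, its contraction factor is at most $\exp(-4\sqrt{\gamma/\bar s})$.

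\smallskip\noindent\textbf{Part 2: centering.}
Let $y=s(\x)/\bar s$ and $y'=s(\x')/\bar s$. Apply Part~1 to Step~3, with $F=-s$ and $\bar\x$ a maximizer of $s$ on $L$. We obtain
\[
y'\ge1-e^{-4\sqrt y}\ge\min\{1/2,\,2\sqrt y\}.
\]
Step~4 keeps at least half of the slack, and neither $\ell$ nor $\bar s$ increases between rounds. The next value of $y$ is therefore at least $\min\{1/4,\sqrt y\}$. Initially $y\ge y_0$, so after $O(\log\log(4/y_0))$ rounds we always have $y\ge1/4$ and $y'\ge1/2$.

\smallskip\noindent\textbf{Part 3: descent.}
Let $\x^*$ be optimal and $\bar\x=(\x'+\x^*)/2$. Then $\bar\x\in L$ and $s(\bar\x)\ge s(\x')/2$. Apply Part~1 to Step~4, with $F$ the objective. Once $y'\ge1/2$, the contraction factor is at most $e^{-2}$, so the round ends with gap at most
\[
\tfrac12(1+e^{-2})(\bc^\top\x'-v^*)\le0.6\,(\ell-v^*).\qedhere
\]
\end{proof}

\section{Comparison with the WJS Algorithm and ALSO-X\#}\label{sec:wjs}

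Unlike Algorithm~\ref{alg:center}, the WJS algorithm reserves no slack for later steps. The next theorem, proved in Appendix~\ref{app:wjs}, gives the exact order of its rate.

\begin{theorem}\label{thm:wjs}
There are constants $C_2,C_3\in(0,1)$ such that the iterates of the WJS algorithm, run without a stopping rule, satisfy the following for all $k\ge0$.
\begin{itemize}
\item[(i)] On every Gaussian instance, $\x^{(k)}$ is $e^{-C_2k/K}$-accurate.
\item[(ii)] In Example~\ref{ex:two}, $\bc^\top\x^{(k)}-v^*\ge C_3e^{-5k/K}$.
\end{itemize}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\delta_0=C_3/4$. The initial gap in Example~\ref{ex:two} is below $2$, so Theorem~\ref{thm:wjs} gives the claim for the WJS algorithm. Theorems~\ref{thm:one} and~\ref{thm:multi} give the other two lower bounds, and Theorem~\ref{thm:upper} with $y_0=1$ matches them.
\end{proof}

Two further consequences concern the guarantees and comparisons in \citet{wjs}.
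\begin{itemize}
\item[(i)] Their algorithm stops once the objective decreases by less than a tolerance $\tau$. For $\tau\le1$, this happens within $3/\tau$ iterations in Example~\ref{ex:two}. If $K\ge1/\tau$, the output is therefore suboptimal by at least $C_3e^{-15}$. So no tolerance chosen independently of $\theta$ guarantees arbitrarily small error, even on this convex problem.
\item[(ii)] In the instances of Theorems~\ref{thm:one} and~\ref{thm:multi}, $b$ is constant. By \eqref{eq:gauss}, minimizing the left-hand side of \eqref{eq:dc} at a given objective level then maximizes the slack. Each bisection test of ALSO-X\# is thus exact, and from the bracket $[-1,0]$ it reaches a $\frac12$-accurate point with $O(\log(1/\theta))$ convex programs. The schemes in those theorems need a power of $1/\theta$.
\end{itemize}

\appendix

\section{Construction of the Inner Approximations}\label{app:tube}

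\begin{proof}[Proof of Lemma~\ref{lem:tube}]
Let $r=C_0\sqrt{h\gamma}$. Define $\CC(V,\gamma)$ as the set of pairs $(U+W,\sigma)$ with $U=\bm v^\top\rxi-\beta$, $\bm v\in V$, and $\sigma\ge0$ such that
\[
\beta\ge\kappa\max\{1,\sigma,\|\bm v\|\}+\gamma,\qquad
\E[W\mid\Pi_V\rxi]=0,\qquad
\E[(W-t)_+\mid\Pi_V\rxi]\le\E(r\zeta-t)_+\quad\forall t\in\R .
\]
These conditions are convex in $(\bm v,\beta,W,\sigma)$. They involve only $\sigma$ and the conditional law of $Y=U+W$ given $\Pi_V\rxi$, so the set is $V$-invariant. For $Y=Y(\x)$, the decomposition must be \eqref{eq:split}, and the conditions become $s(\x)\ge\gamma$ and $\rho\le r$. It remains to prove that $\CC(V,\gamma)\subseteq\F$.

Let $\nu=\|\bm v\|$ and $\lambda=\max\{1,\sigma,\nu\}$. By \eqref{eq:gamma}, $\Gamma(Y)\le\Gamma(U+r\zeta)$ for an independent $\zeta$. By \eqref{eq:gamma} and the conditional Jensen inequality, $\Gamma(Y_+)\ge\Gamma(U_+)$. Hence \eqref{eq:gauss} gives
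\begin{equation}\label{eq:pert}
\Psi(Y)\le\Psi(U)+\phi(q)\big(\sqrt{\nu^2+r^2}-\nu\big)\le\Psi(U)+\min\{r,\ r^2/(2\nu)\}.
\end{equation}
The function $z\mapsto H(z)/z$ is nondecreasing on $(0,\infty)$. So $-\Psi(U)=\nu H(\beta/\nu)$ is nonincreasing in $\nu$, where at $\nu=0$ it equals its limit $\varepsilon\beta$. Put $\bar\nu=\max\{\nu,h\}\le\lambda$ and $\bar z=\kappa\lambda/\bar\nu\ge q+h/\bar\nu$. Convexity of $H$ and concavity of $\pi$ give
\[
-\Psi(U)\ge\bar\nu H(\beta/\bar\nu)\ge\bar\nu H(\bar z)+\gamma\pi(\bar z)\ge\bar\nu H(\bar z)+C_0\gamma h/\bar\nu .
\]
If $\nu\ge h$, then $\bar\nu H(\bar z)\ge\lambda H(\kappa)=\theta\lambda$, and so $-\Psi(U)\ge\theta\lambda+r^2/(2\nu)$. If $\nu<h$, then $\bar z\ge\lambda(q+1)$, and so $-\Psi(U)\ge C_0(\lambda h+\gamma)$. This is at least $\theta\lambda+r$, because $\theta\le C_0h/2$ by \eqref{eq:h} and $r\le C_0(h+\gamma)/2$. In both cases, \eqref{eq:pert} yields $\Psi(Y)\le-\theta\lambda\le-\theta\sigma$.
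\end{proof}

\section{Convergence Rate of the WJS Algorithm}\label{app:wjs}

We first write the subproblem in closed form. Let $A=\theta+\phi(q)\le1$, and put
\[
\bu_k=\frac{\ba(\x^{(k)})}{\|\ba(\x^{(k)})\|},\qquad z_k=\frac{b(\x^{(k)})}{\|\ba(\x^{(k)})\|}\ge\kappa,\qquad\phi_k=\phi(z_k),\qquad\pi_k=\pi(z_k).
\]
Near $\x^{(k)}$, the violation probability is below $\varepsilon$, so $\Gamma(Y(\x)_+)=\E\,Y(\x)_+$. This function is differentiable. Its linearization at $\x^{(k)}$ is
\[
\E\big[Y(\x)\,\I(Y(\x^{(k)})>0)\big]=\phi_k\bu_k^\top\ba(\x)-(\varepsilon-\pi_k)b(\x).
\]
By \eqref{eq:gauss}, the constraint of the $k$-th subproblem is therefore
\begin{equation}\label{eq:sub}
A\|\ba(\x)\|-\phi_k\bu_k^\top\ba(\x)\le\pi_kb(\x).
\end{equation}
Define $\eta_k:=(A-\phi_k)/\pi_k=z_k-(H(z_k)-H(\kappa))/\pi_k$. On $[\kappa,z_k]$, the function $\pi=H'$ is nonnegative, increasing, and concave, so its average lies in $[\pi_k/2,\pi_k]$. Hence
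\begin{equation}\label{eq:eta}
\kappa\le\eta_k\le(\kappa+z_k)/2 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:wjs}(i)]
The identity $H(\kappa)=\theta$ reads $A-\phi(\kappa)=\kappa\pi(\kappa)$. So $t:=\kappa\pi(\kappa)/(3A)$ satisfies $\phi(q+1)/(3K)\le t\le1/3$. Let $\x^*$ be optimal. We show that $\x_t=(1-t)\x^{(k)}+t\x^*$ satisfies \eqref{eq:sub}. Each iteration then multiplies the gap by at most $1-t$, as required.

Let $\sigma=\|\ba(\x^{(k)})\|$, $\sigma^*=\|\ba(\x^*)\|$, and $S=(1-t)\sigma+t\sigma^*$. Let $1-D$ be the cosine of the angle between $\ba(\x^{(k)})$ and $\ba(\x^*)$. Then $\bu_k^\top\ba(\x_t)=S-t\sigma^*D$, and
\[
\|\ba(\x_t)\|=\sqrt{S^2-2t(1-t)\sigma\sigma^*D}\le S-t(1-t)\sigma\sigma^*D/S\le S-(1-2t)\,t\sigma^*D .
\]
The last step uses $(1-t)\sigma/S=1-t\sigma^*/S\ge1-2t$. Since $A(1-2t)\ge\phi(\kappa)\ge\phi_k$, the left-hand side of \eqref{eq:sub} at $\x_t$ is at most $(A-\phi_k)S=\pi_k\eta_kS$. On the other hand, $t\sigma^*\le(1-t)\sigma$ and \eqref{eq:eta} give
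\[
b(\x_t)\ge(1-t)\sigma z_k+t\sigma^*\kappa\ge S(z_k+\kappa)/2\ge\eta_kS.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:wjs}(ii)]
Write $\bu_k=(\sqrt{1-w_k^2},w_k)$, and note that $\omega\le1/3$ and $\omega\kappa\le1/3$. We show by induction that $w_k\in[0,\omega]$ and $z_k\le2\kappa$. This holds for $k=0$, where $w_0=0$ and $z_0=2\kappa$.

First solve the $k$-th subproblem without the box $\X$. Constraint \eqref{eq:sub} is then tight. Eliminating $x_2$ leaves a strictly convex function of $x_1$, whose stationarity condition is
\[
Aw_{k+1}=\phi_kw_k+\omega\kappa\pi_k .
\]
We have $A=\phi_k+\eta_k\pi_k$ and, by \eqref{eq:eta}, $\kappa\le\eta_k\le3\kappa/2$. Therefore $w_{k+1}\in[0,\omega]$, and
\begin{equation}\label{eq:rec}
\omega-w_{k+1}\ge\frac{\phi_k}A(\omega-w_k),\qquad
|w_{k+1}-w_k|=\frac{\pi_k}A|\omega\kappa-\eta_kw_k|\le\frac{\pi_k}{3A}.
\end{equation}
As $w_k,w_{k+1}\in[0,1/3]$, we have $1-\bu_k^\top\bu_{k+1}=\frac12\|\bu_{k+1}-\bu_k\|^2\le(w_{k+1}-w_k)^2$. Tightness of \eqref{eq:sub}, together with $\phi_k\le A$ and $\pi_k\le A(z_k-q)$, now gives
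\begin{equation}\label{eq:z}
z_{k+1}=\eta_k+\frac{\phi_k}{\pi_k}(1-\bu_k^\top\bu_{k+1})\le\frac{\kappa+z_k}2+\frac{z_k-q}9\le\frac74\kappa .
\end{equation}
This solution has $x_1=w_{k+1}/\sqrt{1-w_{k+1}^2}\in[0,1]$ and $0<x_2\le\frac74/\sqrt{8/9}<2$. It lies in $\X$, so it is $\x^{(k+1)}$, and the induction is complete.

Let $d_k=z_k-q$. By \eqref{eq:z}, $d_{k+1}\le\frac12h+\frac58d_k$, so $d_k\le2\kappa(5/8)^k+\frac43h$. By \eqref{eq:h},
\[
\log\frac A{\phi_k}=\log\Big(1+\frac\theta{\phi(q)}\Big)+\frac{z_k^2-q^2}2\le\frac{h^2}2+\frac32\kappa d_k .
\]
Summing these bounds and using \eqref{eq:rec} and $h\le\kappa$, we get $\omega-w_k\ge\omega\exp(-8\kappa^2-\frac52k/K)$. Finally, let $\bu^*=(\sqrt{1-\omega^2},\omega)$. Since $x_2^{(k)}\ge\|\ba(\x^{(k)})\|\ge1$ and $\kappa\le q+1$,
\[
\bc^\top\x^{(k)}-v^*\ge\|\ba(\x^{(k)})\|\,(1-\bu_k^\top\bu^*)\ge\frac{(\omega-w_k)^2}2\ge\frac{\omega^2}2e^{-16(q+1)^2}e^{-5k/K}.\qedhere
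\]
\end{proof}

\end{document}
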